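# On the limits of recovery of randomly scattered missing values by a single kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recovery of missing values of a discrete time signal by one convolution kernel, when $M$ missing times are drawn independently and uniformly from $\{1,\dots,L\}$ and $L\to\infty$. Suppose that the spectra of the signals are dominated by a fixed continuous envelope vanishing at a single point. Then every prescribed accuracy is attainable with bounded noise gain, with probability tending to one, if and only if $M=o(\sqrt L)$. The rate of vanishing plays no role. For signals with a spectrum gap of width $2\delta$, the least gain of exact recovery has a phase transition at $M^2/L=\log(\pi/(\pi-\delta))$. Below this value the gain is bounded in probability. Above it the gain is exponential in $L$, with an explicit exponent. In the critical window, the logarithm of the gain divided by $L^{1/3}$ converges in law to the value of an obstacle problem driven by white noise.

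**Key words:** data recovery, spectrum degeneracy, difference sets, lower bounds, phase transition, robustness.

## I. Introduction

This paper determines how many randomly placed missing values can be recovered stably in the setting of Dokuchaev [1]. In that setting, one convolution kernel restores all the values on a finite set $\mathcal T$, so the kernel has to vanish on the difference set $\mathcal T-\mathcal T$. It is shown in [1] that a sufficiently deep zero of the spectrum at one point makes recovery possible for any $\mathcal T$. The earlier paper [2] needed consecutive times and several zeros. The robustness estimate in [1] involves the supremum of the transfer function, and leaves open how small this quantity can be made.

Compared with [1], the results below have the following advantages.

1. They contain lower bounds valid for all admissible kernels, together with matching upper bounds.
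2. The number $M$ of missing values may grow. For $o(\sqrt L)$ random times in a window of length $L$, an arbitrarily mild degeneracy gives any fixed accuracy with bounded gain. No single point degeneracy extends this range.
3. For band-limited signals, they give the exact threshold, the exact exponent above it, and the limit law in the critical window.

They also have the following limitations.

1. They are asymptotic and concern uniformly distributed random times.
2. The kernels come from an existence theorem, whereas those in [1] are explicit.
3. The critical law is proved for exact recovery only, and we have no closed formula for its distribution.

Earlier stability results for missing samples, such as those based on [3], [4], concern general linear recovery, which has no barrier at $\sqrt L$ (see Proposition 1). The density theory of exponential systems [5], and its random version [6], suggest the location of our threshold. That theory concerns completeness for a fixed infinite sequence, and it does not give the size of the gain. Hegarty and Miller [7] proved a law of large numbers for the size of a random difference set at the scale $\sqrt L$. We need the fluctuations of its counting function, and we obtain them in Lemma 5.

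The reduction to superharmonic functions is a quantitative form of a known principle; see Koosis [8] and Khabibullin [9]. The use of $L_2$ estimates for $\bar\partial$ to construct band-limited functions follows an idea of Bourgain presented by Cohen [10].

## II. Definitions and background

For $x\in\ell_2$, let $X(z)=\sum_t x(t)z^{-t}$ be its Z-transform, and let $\circ$ denote convolution. For random variables, $\|\cdot\|_p$ is the $L_p$ norm. "With high probability" means with probability tending to one as $L\to\infty$. The letters $C,c$ denote positive constants independent of $L$.

### The setting for the recovery problem

For a finite nonempty $\mathcal T\subset\mathbb Z$, let $S_{\mathcal T}=\mathcal T-\mathcal T$. As in [1], let $\mathcal H_{\mathcal T}$ be the set of $h\in\ell_2$ vanishing on $S_{\mathcal T}$. These are exactly the kernels for which $(h\circ x)|_{\mathcal T}$ does not involve $x|_{\mathcal T}$.

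Let $H$ be the Z-transform of $h$, and put $G(\theta)=1-H(-e^{i\theta})$. Then $h$ vanishes on a set $S$ if and only if
$$\frac1{2\pi}\int_{-\pi}^{\pi}G(\theta)e^{i\theta s}d\theta=\mathbb I_{s=0},\qquad s\in S.\tag{1}$$

**Definition 1.** An *envelope with gap* $\delta\in[0,\pi)$ is a continuous function $w:[-\pi,\pi]\to[0,\infty)$ whose zero set is $[-\delta,\delta]$. Let $\mathcal U_w$ be the class of $x\in\ell_2$ with $|X(-e^{i\theta})|\le w(\theta)$ a.e.

The case $\delta=0$ is single point degeneracy, at an arbitrary rate. For every $t$, a suitable choice of the phase of $X$ shows that
$$\sup_{x\in\mathcal U_w}|x(t)-(h\circ x)(t)|=\frac1{2\pi}\int_{-\pi}^{\pi}|G|\,w\,d\theta.\tag{2}$$

**Definition 2.** For $\varepsilon\ge0$, the *least gain* $\kappa(\mathcal T,\varepsilon)$ is the infimum of $\|G\|_{L_\infty}$ over all $h\in\mathcal H_{\mathcal T}$ for which (2) is at most $\varepsilon$. Here $\inf\emptyset=+\infty$.

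Section V relates this quantity to noise. From now on,
$$\mathcal T=\{t_1,\dots,t_M\},\qquad \lambda_L=M^2/L,$$
where $M=M(L)$ and the $t_j$ are independent and uniform on $\{1,\dots,L\}$.

### An obstacle problem

We regard a distribution $\nu$ on $\mathbb R$ as a distribution on $\mathbb C$ carried by the real axis. A function $m$ on $\mathbb R$, in particular a constant, is identified with $m(t)\,dt$.

**Definition 3.** Let $\mathcal A(\nu)$ be the set of continuous $\phi:\mathbb C\to[0,\infty)$ with $-\Delta\phi\ge2\pi\nu$. Put
$$\mathcal E[\nu]=\inf\{\phi(0):\phi\in\mathcal A(\nu)\}.$$

The functional $\mathcal E$ is monotone, subadditive and positively homogeneous. The substitution $z\mapsto az$ gives
$$\mathcal E[(D(a\,\cdot))']=\mathcal E[D'],\qquad a>0.\tag{3}$$

### Results used in the proofs

**(F1)** The Ohsawa–Takegoshi theorem, in the form of [11]. If $u$ is subharmonic on $\mathbb C$ and $u(0)>-\infty$, then there is an entire $g$ with $g(0)=1$ and
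$$\int_{\mathbb C}|g|^2e^{-2u}(1+|z|^2)^{-2}dA\le Ce^{-2u(0)}.$$
The constant $C$ is absolute.

**(F2)** The Burkholder–Rosenthal inequalities [12]. Let $\xi_k$ be $\mathcal F_{k+1}$-measurable for a filtration $(\mathcal F_k)$, and let $\mathbb E_k=\mathbb E(\cdot\,|\mathcal F_k)$. If $\mathbb E_k\xi_k=0$, then
$$\Big\|\sum\xi_k\Big\|_4\le C\Big\|\sum\mathbb E_k\xi_k^2\Big\|_2^{1/2}+C\Big(\sum\mathbb E\xi_k^4\Big)^{1/4}.$$
If instead $\xi_k\ge0$, the same holds with $C\|\sum\mathbb E_k\xi_k\|_4$ as the first term.

**(F3)** The martingale central limit theorem [13]. Suppose that an array of martingale differences satisfies $\sum\mathbb E\xi_k^4\to0$, and that $\sum\mathbb E_k\xi_k^2$ tends to a constant $\sigma^2$ in probability. Then $\sum\xi_k$ converges in law to $N(0,\sigma^2)$.

**(F4)** Kolmogorov's criterion. Suppose that a continuous process satisfies $\|f(t)-f(t')\|_4\le K|t-t'|^{1/2}$ on $[-R,R]$. Then its $1/5$-Hölder constant on $[-R,R]$ has $L_4$ norm at most $CKR^{3/10}$.

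## III. The main results

### A. Recoverability for randomly scattered times

**Theorem 1.** *Let $w$ be any envelope with gap $\delta=0$.*

*(i) If $M^2/L\to0$, then for every $\varepsilon>0$ there is $K=K(w,\varepsilon)$ such that $\kappa(\mathcal T,\varepsilon)\le K$ with high probability.*

*(ii) If $\liminf M^2/L>0$ and $\varepsilon_L\to0$, however slowly, then $L^{-1}\log\kappa(\mathcal T,\varepsilon_L)\to+\infty$ in probability.*

The conclusion of (i) therefore holds only if $M=o(\sqrt L)$. Indeed, it implies that $\kappa(\mathcal T,\varepsilon_L)\le L$ with high probability for some $\varepsilon_L\to0$, and (ii) applies along subsequences as well.

For $\lambda>0$ and $0<\delta<\pi$, define
$$p_\lambda(u)=1-e^{-\lambda(1-|u|)_+},\qquad \lambda_c(\delta)=\log\frac{\pi}{\pi-\delta},$$
$$\Phi(\lambda,\delta)=\max_{a\ge0}\Big\{2\int_0^a p_\lambda(u)\operatorname{arccosh}\frac au\,du-\delta a\Big\}.$$
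Thus $\lambda_c$ is the logarithm of the oversampling ratio.

**Theorem 2.** *Let $w$ be an envelope with gap $\delta>0$, and let $M^2/L\to\lambda<\infty$.*

*(i) If $\lambda<\lambda_c(\delta)$, then $\kappa(\mathcal T,0)$ is bounded in probability.*

*(ii) If $\lambda>\lambda_c(\delta)$ and $0\le\varepsilon_L\to0$, then $L^{-1}\log\kappa(\mathcal T,\varepsilon_L)\to\Phi(\lambda,\delta)>0$ in probability.*

Let $W$ be a standard Brownian motion on $[0,\infty)$, extended to $\mathbb R$ as an odd function. For $b\in\mathbb R$, put
$$Z(b)=\mathcal E\big[\,W'(t)+b-2|t|\,\big].$$

**Theorem 3.** *Let $w$ be an envelope with gap $\delta>0$. Put $\rho=\delta/\pi$ and $\lambda_c=\lambda_c(\delta)$. If $L^{1/3}(M^2/L-\lambda_c)\to\beta\in\mathbb R$, then*
$$L^{-1/3}\log\kappa(\mathcal T,0)\to\rho B\,Z(B\beta)\quad\text{in law},\qquad B=\Big(\frac{2(1-\rho)}{\rho\lambda_c}\Big)^{1/3}.$$
*For every $b$, we have $0<Z(b)<\infty$ almost surely.*

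The critical window is thus $M=\sqrt{\lambda_cL}+O(L^{1/6})$. The cube root arises from a balance between Brownian fluctuations and a parabolic drift, as in [14].

The next statement, an elementary one, shows that the barrier at $\sqrt L$ is caused by the use of one kernel.

**Proposition 1.** *Let $M\le L^\gamma$ with $\gamma<1$, and let $0<\delta\le1$. With high probability, for every $t\in\mathcal T$ there is a kernel vanishing on $t-\mathcal T$ whose function $G$ is supported in $[-\delta,\delta]$ and satisfies $|G|\le\exp(C_\gamma\delta^{-4})$.*

So separate kernels recover $L^\gamma$ random values of a band-limited signal exactly, with bounded gain. By (2), they also give any fixed accuracy with bounded gain for $w(\theta)=\exp(-|\theta|^{-5})$.

### B. The recovering kernels

Let $S\subset\mathbb Z$ be finite with $0\in S$, and put
$$S^*=S\setminus\{0\},\qquad \chi_S=\sum_{s\in S^*}\mathbb I_{(s-1/2,\,s+1/2)},\qquad \psi_\delta(t)=4\delta\,\mathbb I_{|t|\le1/(2\delta)}.$$
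Let $\kappa_\delta(S)$ be the infimum of $\|G\|_{L_\infty}$ over functions $G$ supported in $[-\delta,\delta]$ that satisfy (1). For an envelope with gap $\delta>0$, we have $\kappa(\mathcal T,0)=\kappa_\delta(S_{\mathcal T})$.

**Lemma 1.** *For $0<\delta<\pi$, with an absolute constant $C$,*
$$\mathcal E[\chi_S-\delta/\pi]-C\le\log(\delta\kappa_\delta(S))\le\mathcal E[\chi_S-\delta/\pi+\psi_\delta]+C.$$

For continuous real $f$ with $f(0)=0$, let
$$\|f\|_*=\sup_{R\ge1}\ \sup_{t\ne t'\in[-R,R]}\frac{|f(t)-f(t')|}{R^{3/5}|t-t'|^{1/5}}.$$
The sets $\{\|f\|_*\le K\}$ are compact under locally uniform convergence.

**Lemma 2.** *Let $\|f\|_*\le K$. There is a continuous $F$ on $\mathbb C$ with $-\Delta F=2\pi f'$ and $|F(z)|\le CK(1+|z|)^{4/5}$. For every $\eta\in(0,1]$, there is $\phi\in\mathcal A(f'-\eta)$ with $\phi(z)\le C_K(\eta^{-5}+|z|)^{4/5}$.*

**Lemma 3.** *Let $\|f_n\|_*\le K$, and let $m_n$ be locally bounded measurable functions with $m_n\le K\mathbb I_{[-K,K]}-1/K$, where $K\ge1$. If $f_n\to f_\infty$ and $m_n\to m_\infty$ locally uniformly, then*
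$$\mathcal E[f_n'+m_n]\to\mathcal E[f_\infty'+m_\infty]<\infty.$$

**Lemma 4.** *The function $\Phi$ is continuous. For $m=p_\lambda-\delta/\pi$, we have $\mathcal E[m]\le\Phi(\lambda,\delta)$. Further, $\Phi(\lambda,\delta)>0$ if and only if $\lambda>\lambda_c(\delta)$. In that case there are $a\in[m(0)/\lambda,\ 1/\sin(\delta/2)]$ and $\phi\in\mathcal A(m)$ such that:*

*(a) $\max\phi=\phi(0)=\Phi(\lambda,\delta)$;*

*(b) $-\Delta\phi=2\pi m$ outside the rays $\{t\in\mathbb R:|t|\ge a\}$;*

*(c) $\phi(z)\le C\sqrt{a\eta}$ whenever $|\operatorname{Re}z|\ge a-\eta$ and $|\operatorname{Im}z|\le\eta$.*

### C. The difference set

For $S=S_{\mathcal T}$, consider the centred counting function
$$f_L(t)=\int_0^t\big(\chi_S(u)-p_{\lambda_L}(u/L)\big)du.$$
It is odd, 1-Lipschitz, and constant on $[L,\infty)$.

**Lemma 5.** *Let $\lambda_L$ be bounded.*

*(a) For $0\le t<t+n\le R$,*
$$\|f_L(t+n)-f_L(t)\|_4\le C\big(n^{1/2}+nL^{-3/8}+nR^{1/2}L^{-3/4}\big).\tag{4}$$

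*(b) $\mathbb E\|f_L\|_*^4\le C$.*

*(c) If $\lambda_L\to\lambda>0$, then the finite-dimensional distributions of $L^{-1/3}f_L(L^{2/3}\,\cdot)$ converge to those of $\sigma W$, where $\sigma^2=e^{-\lambda}(1-e^{-\lambda})$.*

**Lemma 6.** *Let $0<\delta_1<\delta_2<\pi$, $K>0$, and $\lambda_L\to\lambda\in(\lambda_c(\delta_2),\infty)$. There is $C$ such that, for large $L$ and on the event $\|f_L\|_*\le K$, every entire $g$ with $|g(z)|\le Ne^{\delta_1|\operatorname{Im}z|}$ satisfies*
$$|g(0)|\le C\max_{s\in S^*}|g(s)|+CN\exp\big(-L\Phi(\lambda_L,\delta_2)+C\sqrt L\big).$$

## IV. Proofs

*Proof of Lemma 1.* Let $\ell(z)=\int_{-1/2}^{1/2}\log|z-t|\,dt$. This function is continuous and equals $\log(1+|z|)+O(1)$. For $|z|\ge1$, we have $\log|z|-\ell(z)=O(|z|^{-2})$. Put
$$\Theta(z)=\sum_{s\in S^*}\big(\log|z-s|-\ell(z-s)\big).$$
Since $S\subset\mathbb Z$, we have $\Theta\le C$ everywhere, and $\Theta\ge-C$ at distance at least $1/2$ from $S^*$. If $\mu_S$ is the counting measure of $S^*$, then
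$$\Delta\Theta=2\pi(\mu_S-\chi_S),\qquad \Delta(\delta|\operatorname{Im}z|)=2\pi\cdot\delta/\pi.$$

For the lower bound, take an admissible $G$ and put
$$g(z)=\frac1{2\pi}\int G(\theta)e^{i\theta z}d\theta,\qquad N=\frac{\|G\|_{L_1}}{2\pi}\le\delta\|G\|_{L_\infty}.$$
Then $g(0)=1$, $g=0$ on $S^*$, and $|g(z)|\le Ne^{\delta|\operatorname{Im}z|}$. Let $v(z)$ and $\ell_1(z)$ be the averages of $\log|g|$ and $\log|\cdot|$ over the unit disc centred at $z$. Put
$$\phi(z)=\log N+C+\delta|\operatorname{Im}z|-v(z)+\sum_{s\in S^*}(\ell_1-\ell)(z-s).$$
The sum is bounded by an absolute constant, so $\phi\ge0$ for a suitable $C$. Since $\Delta v\ge\sum_s\Delta\ell_1(\cdot-s)$, we have $\phi\in\mathcal A(\chi_S-\delta/\pi)$. Since $v(0)\ge0$, it follows that
$$\mathcal E[\chi_S-\delta/\pi]\le\log N+C.\tag{5}$$

For the upper bound, take $\phi\in\mathcal A(\chi_S-\delta/\pi+\psi_\delta)$ and put
$$u(z)=\delta|\operatorname{Im}z|-\phi(z)+\Theta(z)-4\ell(\delta z).$$
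Then $\Delta u\ge2\pi\mu_S$, and $u$ is subharmonic. Moreover,
$$u(0)\ge-\phi(0)-C,\qquad u(z)\le\delta|\operatorname{Im}z|-4\log(1+\delta|z|)+C.$$
By (F1) in the variable $\delta z$, there is an entire $g$ with $g(0)=1$ and
$$\delta^2\int|g|^2e^{-2u}(1+\delta^2|z|^2)^{-2}dA\le Ce^{2\phi(0)}.$$
Near $s\in S^*$, the weight is comparable to $|z-s|^{-2}$. This forces $g(s)=0$. The mean value inequality on discs of radius $1/\delta$ gives
$$|g(z)|\le Ce^{\phi(0)+\delta|\operatorname{Im}z|}(1+\delta|z|)^{-2}.$$
By the Paley–Wiener theorem, $G(\theta)=\int g(t)e^{-i\theta t}dt$ is supported in $[-\delta,\delta]$. It satisfies (1), and $|G|\le Ce^{\phi(0)}/\delta$. $\square$

*Proof of Lemma 2.* For a locally $1/5$-Hölder function $D$ and $|z|<2R$, put
$$P_RD(z)=\operatorname{Re}\int_{-2R}^{2R}\frac{D(t)-D(\operatorname{Re}z)}{t-z}\,dt+D(\operatorname{Re}z)\log\Big|\frac{2R-z}{2R+z}\Big|.\tag{6}$$
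The integrand is $O(|t-\operatorname{Re}z|^{-4/5})$, so $P_RD$ is continuous. Off the real axis, it equals $\operatorname{Re}\int_{-2R}^{2R}D(t)(t-z)^{-1}dt$. This is minus the horizontal derivative of $\int_{-2R}^{2R} D(t)\log|z-t|\,dt$. Hence $-\Delta P_RD=2\pi D'$ in the disc $|z|<2R$.

Now put
$$F(z)=P_Rf(z)-\int_{-2R}^{2R}\frac{f(t)}t\,dt+\operatorname{Re}\int_{|t|>2R}\frac{zf(t)}{t(t-z)}\,dt.$$
This expression does not depend on $R>|z|$. For $R=1+|z|$, each term is $O(KR^{4/5})$. This proves the first claim.

For $0<\alpha<1$ and $r\ge1$, let
$$\Lambda_{\alpha,r}(z)=\operatorname{Re}\big(r+|\operatorname{Im}z|-i\operatorname{Re}z\big)^\alpha.$$
This function is harmonic off $\mathbb R$ and lies between $c_\alpha(r+|z|)^\alpha$ and $(r+|z|)^\alpha$. Its normal derivative on $\mathbb R$ is at most $r^{\alpha-1}$, so $\Delta\Lambda_{\alpha,r}\le2r^{\alpha-1}dt$.

Choose $C_1$ such that $\phi=F+C_1K\Lambda_{4/5,r}\ge0$ for all $r\ge1$. Then $r=\max(1,(C_1K/\eta)^5)$ gives the second claim. $\square$

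*Proof of Lemma 3.* Write $\nu_n=f_n'+m_n$ for $n\le\infty$. Apply Lemma 2 to the function $f_n(t)+\int_0^tK\mathbb I_{[-K,K]}$. This gives
$$\Gamma_n\in\mathcal A\big(\nu_n+1/(2K)\big),\qquad \Gamma_n(z)\le K'(1+|z|)^{4/5},$$
with $K'$ independent of $n$. The convex function $\tau\mapsto\mathcal E[\nu_\infty+\tau]$ is therefore finite near $0$, and hence continuous at $0$.

Fix $0<\eta<1/(2K)$ and let $\Lambda=\Lambda_{9/10,1}$. Choose $R$ such that $\eta\Lambda(z)>K'(1+|z|)^{4/5}$ for $|z|\ge R/2$.

Let $D_n$ be the primitive of $\nu_n-\nu_\infty$ vanishing at $0$. On $[-2R,2R]$, these functions tend to zero uniformly and have bounded $1/5$-Hölder constants. By (6), $|P_RD_n|\le\eta$ on $|z|\le R$ for large $n$.

Let $(\nu,\tilde\nu,\Gamma)$ be either $(\nu_\infty+\eta,\ \nu_n,\ \Gamma_n)$ or $(\nu_n,\ \nu_\infty-\eta,\ \Gamma_\infty)$. In both cases, $\tilde\nu=\nu-\eta\pm D_n'$ and $\Gamma\in\mathcal A(\tilde\nu)$. For $\phi\in\mathcal A(\nu)$, put
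$$\tilde\phi=\phi+\eta\Lambda\pm P_RD_n+\eta.$$
In the disc $|z|<R$, we have $-\Delta\tilde\phi\ge2\pi\tilde\nu$ and $\tilde\phi\ge\eta\Lambda$.

The function $\min(\tilde\phi,\Gamma)$ satisfies the same differential inequality. To see this, subtract the continuous local potential (6) of $\tilde\nu$; a minimum of superharmonic functions is superharmonic. This minimum equals $\Gamma$ for $R/2\le|z|<R$, so it extends by $\Gamma$ to an element of $\mathcal A(\tilde\nu)$. Thus $\mathcal E[\tilde\nu]\le\mathcal E[\nu]+2\eta$. For large $n$, we obtain
$$\mathcal E[\nu_\infty-\eta]-2\eta\le\mathcal E[\nu_n]\le\mathcal E[\nu_\infty+\eta]+2\eta.$$
It remains to let $\eta\to0$. $\square$

*Proof of Lemma 4.* We use the Abel transform method, which is classical for contact problems. The function $m$ is even, $\lambda$-Lipschitz, and nonincreasing on $[0,\infty)$. Since $2\int_0^b\operatorname{arccosh}(b/u)\,du=\pi b$, we have $\Phi=\max_{b\ge0}J(b)$, where
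$$J(b)=2\int_0^bm(u)\operatorname{arccosh}\frac bu\,du.$$
Differentiation gives
$$J'(b)=\pi A(b),\qquad A(b)=\frac2\pi\int_0^{\pi/2}m(b\sin\theta)\,d\theta.$$
The function $A$ is nonincreasing and $\lambda$-Lipschitz, with $A(0)=m(0)$. For $b\ge1$, we have $\pi A(b)\le2\arcsin(1/b)-\delta$. So the maximum of $J$ is attained in $[0,1/\sin(\delta/2)]$, which implies continuity of $\Phi$.

If $\lambda\le\lambda_c$, then $m\le0$ and $\mathcal E[m]=\Phi=0$. Otherwise $m(0)>0$. The first zero $a$ of $A$ then lies in the stated interval, and $\Phi=J(a)>0$.

Let $V_b(z)=\operatorname{Re}\sqrt{b^2-z^2}-|\operatorname{Im}z|$. In each half-plane, this is the Poisson integral of $\sqrt{(b^2-t^2)_+}$. Computing the normal derivative gives
$$-\Delta V_b=2\Big(1-\frac{|t|\,\mathbb I_{|t|>b}}{\sqrt{t^2-b^2}}\Big)dt.$$
Put $\phi=-\pi\int_0^aV_b\,A'(b)\,db\ge0$. Since $V_b\le V_b(0)=b$, integration by parts gives (a). The boundary values of $V_b$ vanish for $|t|\ge a$ and have $1/2$-Hölder constant at most $\sqrt{2a}$. This gives (c).

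The density of $-\Delta\phi/(2\pi)$ at $t>0$ is
$$A(0)+t\int_0^{\min(a,t)}\frac{A'(b)\,db}{\sqrt{t^2-b^2}}\ \ge\ A(0)+t\int_0^t\frac{A'(b)\,db}{\sqrt{t^2-b^2}}=m(t),$$
with equality for $t\le a$. The last identity follows by Fubini's theorem from
$$A'(b)=\frac2{\pi b}\int_0^b\frac{um'(u)\,du}{\sqrt{b^2-u^2}},\qquad \int_u^t\frac{db}{b\sqrt{(t^2-b^2)(b^2-u^2)}}=\frac\pi{2tu}.$$
Hence $\phi\in\mathcal A(m)$, and (b) holds. $\square$

*Proof of Lemma 5.* We may assume that $L$ is large and $R\le L$. Let $I\subset[1,R]$ be an interval of $n$ integers, and let $|c(d)|\le1$ be deterministic. We first show that
$$Y=\sum_{d\in I}c(d)\big(\mathbb I_{d\in S}-p_{\lambda_L}(d/L)\big)$$
satisfies the bound (4). The constants depend only on an upper bound for $\lambda_L$.

*Step 1: decomposition.* Let $\mathcal F_k$ be generated by $t_1,\dots,t_k$, and put
$$r_k(e)=\#\{(i,j):i,j\le k,\ i\ne j,\ t_i-t_j=e\},\qquad U_k(d)=\mathbb I_{r_k(d)=0}.$$
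We have $\|r_k(e)\|_4\le C$ for all integers $e$. Indeed, four index pairs form a graph with $v\le8$ vertices and at most $v/2$ components. The corresponding constraints hold with probability at most $L^{-v/2}$, and there are $O(M^v)$ such choices of pairs.

For $1\le d\le L$, let
$$v_k(d)=\#\{j\le k:|t_{k+1}-t_j|=d\},\qquad \alpha_k(d)=\mathbb Ev_k(d)=\frac{2k(L-d)}{L^2},$$
$$q_k(d)=\prod_{j=k+1}^{M-1}(1-\alpha_j(d)).$$
Since $U_{k+1}=U_k\big(1-v_k+(v_k-1)_+\big)$, we have
$$q_{k-1}U_k-q_kU_{k+1}=q_kU_k\big(v_k-\alpha_k-(v_k-1)_+\big).$$
Sum this over $0\le k<M$, and note that $q_{-1}(d)=1-p_{\lambda_L}(d/L)+O(L^{-1/2})$. With $a_k(d)=c(d)q_k(d)U_k(d)$, we obtain
$$Y=\sum_k\xi_k+Y_1-Y_2+O(nL^{-1/2}),\tag{7}$$
where
$$\xi_k=\sum_{d\in I}a_k(v_k-\mathbb E_kv_k),\qquad Y_1=\sum_k\sum_{d\in I}a_k(\mathbb E_kv_k-\alpha_k),\qquad Y_2=\sum_k\sum_{d\in I}a_k(v_k-1)_+.$$

*Step 2: the remainders.* We have
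$$L\,\mathbb E_kv_k(d)=2k-\#\{j\le k:t_j\le d\}-\#\{j\le k:t_j>L-d\}.$$
Both counts are binomial with mean at most $MR/L$. Their centred $L_4$ norms are therefore at most $C(1+\sqrt{MR/L})$, and
$$\|Y_1\|_4\le Cn\big(L^{-1/2}+R^{1/2}L^{-3/4}\big).\tag{8}$$

Given $t_{k+1}$, the variable $N_k=\sum_{d\in I}v_k(d)$ is binomial with mean at most $2nM/L$. Hence
$$\sum_k\mathbb E\xi_k^4\le16\sum_k\mathbb EN_k^4\le C(n+n^4L^{-3/2}).\tag{9}$$

Let $N_k'=\sum_{d\in I}(v_k(d)-1)_+\le N_k$. We have
$$\mathbb E_k(v_k(d)-1)_+\le\mathbb E_k\binom{v_k(d)}2\le\frac{r_k(2d)+r_k(0)}L.$$
Thus $\|\sum_k\mathbb E_kN_k'\|_4\le CnL^{-1/2}$. Since $|Y_2|\le\sum_kN_k'$, it follows from (F2) and (9) that
$$\mathbb E|Y_2|\le CnL^{-1/2},\qquad \|Y_2\|_4\le C(n^{1/4}+nL^{-3/8}).\tag{10}$$

*Step 3: a decorrelation estimate.* Fix $k$ and put $\bar r=r_k-\mathbb Er_k$. Extend $a_k$ evenly to $\pm I$, and by zero elsewhere. Let
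$$\Sigma_k=\sum_{d,d'}a_k(d)a_k(d')\,\bar r(d-d').$$
We claim that
$$\mathbb E\Sigma_k^2\le C(n^3+n^4L^{-1/2}).\tag{11}$$

Up to deterministic factors of modulus at most one, the terms in the expansion of $\mathbb E\Sigma_k^2$ are
$$\mathbb E[\bar r(e)\,\Xi],\qquad e=|d_1-d_2|,\qquad \Xi=\bar r(d_3-d_4)\prod_{l=1}^4U_k(d_l).$$
Each term is bounded. Let $E=\{|d_1|,\dots,|d_4|,|d_3-d_4|\}$. All but $O(n^3)$ quadruples satisfy $e\notin E\cup\{0\}$. For these we use a deletion argument, as in the Chen–Stein method.

Write $\bar r(e)=\sum_{i<j}(I_{ij}-\mathbb EI_{ij})$, where $I_{ij}=\mathbb I_{|t_i-t_j|=e}$. Let $r^{ij}$ and $\Xi^{ij}$ be computed with $t_i,t_j$ deleted, keeping the same centring constant. Then $\Xi^{ij}$ is independent of $I_{ij}$, and
$$|\Xi-\Xi^{ij}|\le C\big(1+r^{ij}(d_3-d_4)\big)\,n_{ij}.$$
Here $n_{ij}$ counts the index pairs that meet $\{i,j\}$ and whose points are at a distance belonging to $E$.

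Condition on all points except $t_i,t_j$. Each of the at most $2M$ pairs meeting $\{i,j\}$ contributes $O(L^{-2})$ to the conditional expectation of $(I_{ij}+\mathbb EI_{ij})n_{ij}$. For the pair $\{i,j\}$ itself, this uses $e\notin E$. Summing over $i<j$ gives
$$|\mathbb E[\bar r(e)\Xi]|\le CM^3L^{-2}\le CL^{-1/2},$$
which proves (11).

*Step 4: the conditional variance.* Put $y(s)=\sum_{j\le k}a_k(s-t_j)$. Then
$$\mathbb E_k\xi_k^2=\frac1L\sum_{s=1}^Ly(s)^2-\Big(\frac1L\sum_{s=1}^Ly(s)\Big)^2.\tag{12}$$
The corresponding sums over $\mathbb Z$ are
$$\sum_sy(s)=k\sum_da_k(d),\qquad \sum_sy(s)^2=k\sum_da_k(d)^2+\sum_{d,d'}a_k(d)a_k(d')\,r_k(d-d').\tag{13}$$

If $n\le\sqrt L$, drop the last term in (12). By (13),
$$\Big\|\sum_k\mathbb E_k\xi_k^2\Big\|_2\le C(n+n^2L^{-1/2})\le Cn.$$

Let $n>\sqrt L$. Binomial domination gives $\|y(s)\|_4\le CnL^{-1/2}$. Also, $y$ vanishes outside $[1-R,L+R]$. So extending the sums in (12) to $\mathbb Z$ causes an error $O(n^2RL^{-2})$ in $L_2$. Moreover,
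$$\mathbb Er_k(e)=\frac{k(k-1)(L-|e|)_+}{L^2}=\frac{k^2}L+O(L^{-1/2}+R/L),\qquad |e|\le2R.$$
The term $k^2/L$ cancels the square in (12). Consequently,
$$\Big\|\mathbb E_k\xi_k^2-\frac kL\sum_da_k(d)^2-\frac{\Sigma_k}L\Big\|_2\le Cn^2(L^{-3/2}+RL^{-2}).$$
By (11), $\|\Sigma_k\|_2\le Cn^2L^{-1/4}$. Summing over $k$, we obtain
$$\Big\|\sum_k\mathbb E_k\xi_k^2-\sum_k\frac{2k}L\sum_{d\in I}c(d)^2q_k(d)^2U_k(d)\Big\|_2\le Cn^2(L^{-3/4}+RL^{-3/2}).\tag{14}$$
The double sum in (14) is at most $Cn$.

In both cases, (F2) and (7)–(10) show that $Y$ satisfies the bound (4).

*Step 5: conclusion.* An increment of $f_L$ differs by $O(1)$ from the corresponding sum $Y$ with $c\equiv1$. For $n\le1$, use the Lipschitz property instead. This proves (a).

By (a), $\|f_L(t)-f_L(t')\|_4\le CR^{1/4}|t-t'|^{1/2}$ on $[-R,R]$ for every $R\ge1$. By (F4), the $1/5$-Hölder constant on this interval has $L_4$ norm at most $CR^{11/20}$. Dividing by $R^{3/5}$ and summing over dyadic $R$ proves (b).

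For (c), let $\gamma$ be a step function supported in $[0,A]$ with $|\gamma|\le1$. Take $I=[1,AL^{2/3}]\cap\mathbb Z$ and $c(d)=\gamma(dL^{-2/3})$. By (8) and (10), the remainders in (7) are $o(L^{1/3})$ in $L_1$. The right side of (9) is $o(L^{4/3})$, and that of (14) is $o(L^{2/3})$.

Uniformly in $k$ and $d\in I$, we have $q_k(d)=e^{-(\lambda-k^2/L)}+o(1)$. Apply the bound for $Y$ to the first $k$ points, with coefficients $c(d)^2$. It gives
$$L^{-2/3}\sum_{d\in I}c(d)^2U_k(d)=e^{-k^2/L}\int\gamma^2+o(1)$$
in $L_4$, uniformly in $k$. Therefore, in probability,
$$L^{-2/3}\sum_k\mathbb E_k\xi_k^2\to\int\gamma^2\cdot\int_0^\lambda e^{-2(\lambda-s)}e^{-s}ds=\sigma^2\int\gamma^2.$$
Now (F3) and the Cramér–Wold device give (c). $\square$

*Proof of Lemma 6.* Take $a,\phi$ from Lemma 4 for $(\lambda_L,\delta_2)$. For large $L$, the number $a$ stays in a compact subset of $(0,\infty)$. Take $F$ from Lemma 2 for $f_L$, and put
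$$u(z)=\delta_2|\operatorname{Im}z|-L\phi(z/L)-F(z)+\Theta(z).$$
By Lemma 4(b), $\Delta u=2\pi\mu_S$ in the simply connected domain
$$\Omega=\mathbb C\setminus\{t\in\mathbb R:|t|\ge aL\}.$$
Hence $u=\log|Q|$, where $Q$ is analytic in $\Omega$ and has simple zeros exactly at the points of $S^*\cap\Omega$. We have
$$\log|Q(0)|=-L\phi(0)+O(1),\qquad \log|Q'(s)|=-L\phi(s/L)-F(s)+O(1).$$
By Lemma 4(a), it follows that
$$|Q(0)/Q'(s)|\le\exp(C|s|^{4/5}),\qquad s\in S^*\cap\Omega.\tag{15}$$

Choose $\tau\in[aL-2,aL-1]$ with $\tau-\frac12\in\mathbb Z$, and let
$$\Omega'=\mathbb C\setminus\{|\operatorname{Re}z|\ge\tau,\ |\operatorname{Im}z|\le1\}.$$
On $\partial\Omega'$, Lemma 4(c) gives
$$\log|Q(z)|\ge\delta_2|\operatorname{Im}z|-C\sqrt L-C(1+|z|)^{4/5}.\tag{16}$$
For all sufficiently large $z\in\Omega'$, the same bound holds with $L\phi(0)$ in place of $C\sqrt L$.

We use a standard Ingham product,
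$$\Pi(z)=\prod_{j\ge1}\frac{\sin\epsilon_jz}{\epsilon_jz},\qquad \epsilon_j=\epsilon j^{-10/9},\qquad \sum_j\epsilon_j=\delta_2-\delta_1.$$
Since $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}\min(1,1/|\zeta|)$, counting the factors with $\epsilon_j|z|\ge e$ gives
$$|\Pi(z)|\le C\exp\big((\delta_2-\delta_1)|\operatorname{Im}z|-c|z|^{9/10}\big).$$
Thus $g\Pi/(zQ)$ decays faster than any power at infinity in $\Omega'$. The residue theorem gives
$$\frac{g(0)}{Q(0)}+\sum_{s\in S^*,\ |s|<\tau}\frac{g(s)\Pi(s)}{sQ'(s)}=\frac1{2\pi i}\int_{\partial\Omega'}\frac{g(z)\Pi(z)}{zQ(z)}\,dz.$$
Multiply by $Q(0)$ and use (15), (16) and $\phi(0)=\Phi(\lambda_L,\delta_2)$. The claim follows because the sum and the integral of $\exp(C|z|^{4/5}-c|z|^{9/10})$ are bounded independently of $L$. $\square$

*Proof of Theorem 2.* Let $\Psi(t)=\int_0^t\psi_\delta$. For small $\eta>0$, write
$$\chi_S-\delta/\pi+\psi_\delta=\big[p_{\lambda_L}(\cdot/L)-\delta/\pi+\eta\big]+\big[(f_L+\Psi)'-\eta\big].$$
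By (3) and Lemma 4, the value of $\mathcal E$ on the first bracket is at most $L\Phi(\lambda_L,\delta-\pi\eta)$. By Lemmas 2 and 5(b), its value on the second bracket is bounded in probability. Lemma 1 gives
$$\log\kappa(\mathcal T,0)\le L\Phi(\lambda_L,\delta-\pi\eta)+O_{\mathbb P}(1).$$
If $\lambda<\lambda_c(\delta)$, the first term vanishes for small $\eta$ and large $L$. This proves (i). Since $\kappa(\mathcal T,\varepsilon_L)\le\kappa(\mathcal T,0)$, letting $\eta\to0$ also gives the upper bound in (ii).

For the lower bound, choose $\delta<\delta_1<\delta_2$ with $\lambda>\lambda_c(\delta_2)$. Let $h\in\mathcal H_{\mathcal T}$ have error (2) at most $\varepsilon_L$, and put
$$g(z)=\frac1{2\pi}\int_{-\delta_1}^{\delta_1}G(\theta)e^{i\theta z}d\theta.$$
By (1) and (2),
$$|g(s)-\mathbb I_{s=0}|\le\frac{\varepsilon_L}{\min_{|\theta|\ge\delta_1}w(\theta)}=o(1),\qquad s\in S.$$
On the event $\|f_L\|_*\le K$, Lemma 6 now gives, for large $L$ and all such $h$,
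$$\log\|G\|_{L_1}\ge L\Phi(\lambda_L,\delta_2)-C\sqrt L.\tag{17}$$
By Lemma 5(b), this event has probability at least $1-CK^{-4}$. Let $L\to\infty$, then $K\to\infty$, and then $\delta_2\downarrow\delta$. $\square$

*Proof of Theorem 1.* (i) Fix $\delta'\in(0,1)$. Since $\mathbb P(d\in S)\le\lambda_L\to0$ for $d\ne0$, we have $f_L\to0$ locally uniformly in probability. By Lemmas 3 and 5(b), and by (3),
$$\mathcal E[\chi_S-\delta'/\pi+\psi_{\delta'}]\to\mathcal E[\psi_{\delta'}-\delta'/\pi]=\mathcal E[\psi_1-1/\pi]<\infty$$
in probability.

By Lemma 1, with high probability there is $h\in\mathcal H_{\mathcal T}$ with $G$ supported in $[-\delta',\delta']$ and $|G|\le C_0/\delta'$. Here $C_0$ is absolute. The error (2) of this kernel is at most $C_0\max_{|\theta|\le\delta'}w(\theta)$. This is below $\varepsilon$ for small $\delta'$.

(ii) The least gain does not increase when points are removed from $\mathcal T$. So we may assume that $\lambda_L\to\lambda\in(0,\infty)$. The proof of (17) applies with $\delta=0$ and every sufficiently small $\delta_2>0$. Since $\int_0^1p_\lambda(u)\operatorname{arccosh}(a/u)\,du\to\infty$ as $a\to\infty$, we have $\Phi(\lambda,\delta_2)\to\infty$ as $\delta_2\to0$. $\square$

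*Proof of Theorem 3.* We first split off the part of $f_L$ that can be absorbed in the drift. Let $\tau_j=\sqrt j\,L^{3/4}$ for $j\ge0$. Let $e_L$ be the odd function that interpolates $f_L$ linearly between these nodes, and let $s_j$ be its slope on $[\tau_{j-1},\tau_j]$.

This interval has length comparable to $L^{3/2}/\tau_j$. On its subintervals, the right side of (4) is therefore at most $Cn^{1/2}$. In particular, $\|s_j\|_4\le Cj^{1/4}L^{-3/8}$. Since $f_L-e_L$ vanishes at the nodes, we also get
$$\|(f_L-e_L)(t)-(f_L-e_L)(t')\|_4\le C|t-t'|^{1/2},\qquad t,t'\in\mathbb R.\tag{18}$$

Markov's inequality gives
$$\mathbb P\big(|s_1|>L^{-1/30}L^{-1/3}\big)\le CL^{-1/30},$$
$$\mathbb P\big(|s_j|>L^{-1/30}\tau_{j-1}/L\big)\le Cj^{-1}L^{-11/30},\qquad j\ge2.$$
Also, $s_j=0$ when $\tau_{j-1}\ge L$. So with high probability,
$$|e_L'(t)|\le L^{-1/30}\big(L^{-1/3}+\min(|t|/L,1)\big)\quad\text{a.e.}\tag{19}$$

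Now rescale, and put
$$\tilde f_L(u)=L^{-1/3}(f_L-e_L)(L^{2/3}u),\qquad \tilde\Psi_L(u)=L^{-1/3}\Psi(L^{2/3}u),$$
$$m_L^\pm(u)=L^{1/3}\big(p_{\lambda_L}(uL^{-1/3})-\rho\big)\pm L^{-1/30}\big(1+\min(|u|,L^{1/3})\big).$$
By Lemma 1, (3) and (19), with high probability
$$\mathcal E[\tilde f_L'+m_L^-]-o(1)\le L^{-1/3}\log\kappa(\mathcal T,0)\le\mathcal E[(\tilde f_L+\tilde\Psi_L)'+m_L^+]+o(1).\tag{20}$$

By (18) and (F4), $\mathbb E\|\tilde f_L\|_*^4\le C$. Together with Lemma 5(c) and (19), this shows that $\tilde f_L\to\sigma W$ in law in $C(\mathbb R)$, where $\sigma^2=\rho(1-\rho)$.

The functions $\tilde\Psi_L$ tend to zero uniformly. Their $1/2$-Hölder constants are bounded, so $\|\tilde\Psi_L\|_*\le C$. Since $e^{-\lambda_c}=1-\rho$, we have
$$m_L^\pm(u)\to m(u):=(1-\rho)(\beta-\lambda_c|u|)$$
locally uniformly. In addition, $m_L^\pm(u)\le C-c\min(|u|,L^{1/3})$ for large $L$.

Hence Lemma 3 applies. Regard the two bounds in (20) as functionals of $\tilde f_L$. On every compact set $\{\|f\|_*\le K\}$, they converge uniformly to $f\mapsto\mathcal E[f'+m]$, and this limit is continuous on that set. Each of $\tilde f_L$ and $\sigma W$ lies in this set with probability at least $1-CK^{-4}$. It follows that
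$$L^{-1/3}\log\kappa(\mathcal T,0)\to\mathcal E[\sigma W'+m]\quad\text{in law}.$$

Apply (3) with $a=\big(2\sigma/((1-\rho)\lambda_c)\big)^{2/3}$. Then
$$\sigma\sqrt a=\tfrac12(1-\rho)\lambda_ca^2=\rho B,\qquad (1-\rho)a=\rho B^2.$$
By Brownian scaling, the limit has the law of $\rho BZ(B\beta)$.

Finiteness of $Z(b)$ follows from Lemma 3 and (F4). To prove positivity, let $D(t)=W(t)+bt-t|t|$ and $\phi\in\mathcal A(D')$. The function $\phi-P_RD$ is superharmonic in $|z|<2R$. The mean of $(t-z)^{-1}$ over the circle $|z|=R$ is $t^{-1}\mathbb I_{|t|>R}$. The mean value inequality and $\phi\ge0$ therefore give
$$Z(b)\ge2\int_0^R\frac{D(t)}t\,dt,\qquad R>0.$$
This integral is Gaussian, with mean $O(R)$ and variance $2R$. So with probability at least $1/2$, it is positive for infinitely many $R=1/n$. By Blumenthal's zero-one law, this probability equals one. $\square$

*Proof of Proposition 1.* Let $r=\lceil L^{(1-\gamma)/2}\rceil$. The probability that some interval of length $r+1$ contains $q$ of the points is at most $M^q((2r+3)/L)^{q-1}$. For a suitable $q=q(\gamma)$, this tends to zero. Assume that there is no such interval.

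For $t\in\mathcal T$, take $S=t-\mathcal T$. Let $f$ be the primitive of $\chi_S$ minus its linear interpolation at the multiples of $r$. Then $f$ is 1-Lipschitz and $|f|\le q$, so $\|f\|_*\le2q$. Also, $\chi_S\le f'+q/r$. For large $L$, Lemma 2 and (3) give
$$\mathcal E[\chi_S-\delta/\pi+\psi_\delta]\le\mathcal E\Big[f'-\frac\delta{3\pi}\Big]+\mathcal E\Big[\psi_\delta-\frac\delta{3\pi}\Big]\le C_\gamma\delta^{-4}.$$
Lemma 1 completes the proof. $\square$

## V. On robustness with respect to noise contamination

Let the input be $x=x_0+\eta$, where $x_0\in\mathcal U_w$ and $\eta\in\ell_2$ is a noise. As in [1], assume that the spectrum of $\eta$ has $L_1(-\pi,\pi)$ norm at most $\sigma$. The worst-case contribution of the noise to $\|x-h\circ x\|_{\ell_\infty}$ is then exactly $\sigma\|G\|_{L_\infty}/(2\pi)$. Thus $\kappa(\mathcal T,\varepsilon)/(2\pi)$ is the best possible noise coefficient among kernels of accuracy $\varepsilon$.

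The conclusions do not depend on this choice of noise norm. The lower bounds (5) and (17) involve only $\|G\|_{L_1}$, whereas the upper bounds control $\|G\|_{L_\infty}$. So Theorems 1–3 remain true if the gain is defined by $\|G\|_{L_p}$ for any $p\in[1,\infty]$.

The case $p=2$ covers white noise. Its variance is multiplied by $\|h\|_{\ell_2}^2=\|G\|_{L_2}^2/(2\pi)-1$.

## VI. A numerical example

We evaluate the formulas for $\delta=0.4$, the gap used in the experiments of [1]. No simulation is involved. Here
$$\rho\approx0.1273,\qquad \lambda_c\approx0.1362,\qquad B\approx4.65.$$
The threshold is $M\approx0.369\sqrt L$. At the threshold, $L^{-1/3}\log\kappa(\mathcal T,0)$ converges in law to $\rho BZ(0)$, with $\rho B\approx0.59$.

Put $p_0=1-e^{-\lambda}$. By concavity of $p_\lambda$ on $[0,1]$, we have $p_\lambda(u)\ge p_0(1-u)$ for $u\ge0$. Hence, for $\lambda>\lambda_c$,
$$\Phi(\lambda,\delta)\ge\max_{a\ge0}\big\{\pi(p_0-\rho)a-p_0a^2\big\}=\frac{\pi^2(p_0-\rho)^2}{4p_0}.$$
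In particular, $\Phi(0.25,0.4)>0.098$.

So one kernel recovers $0.36\sqrt L$ random missing values exactly, with gain bounded in probability. For $0.5\sqrt L$ random missing values, with high probability every exact kernel has gain above $e^{0.098L}$.
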